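# Limits of singular subspace estimation for approximately low-rank centered log-ratio matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal components of microbiome data are commonly computed from the centered log-ratio (clr) matrix, which has to be estimated from read counts. For $n$ samples, $p$ taxa and $N$ reads, existing theory bounds the error of the leading singular subspaces by the error of the whole matrix. This paper determines how far such bounds can be improved when the trailing singular values lie in an $\ell_q$ ball, $0\le q\le1$. We assume bounded log-ratios, comparable depths, a fixed number of strong and separated leading components, and polynomial growth of $n$, $p$, $N/n$ and $N/p$. For $q=0$ we allow at least two trailing components. If $N/(np)=o(\log N)$, the minimax squared $\sin\Theta$ error of the taxon subspace is $p/N+(n/N)^{1-q/2}$, up to a factor $N^{o(1)}$. For the sample subspace, $n$ and $p$ are exchanged. The second term is absent under additive Gaussian noise. It also disappears here once $N/(np)$ exceeds a constant multiple of $\log N$. For $q=0$, and for tables that are not too sparse, we further identify the subpolynomial factor on this term, up to constants in its exponent.

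## 1. Introduction

A sequencing study of the microbiome produces a table of read counts for $n$ samples and $p$ taxa. Following Aitchison [1], the underlying compositions are usually summarized by the leading singular vectors of their clr matrix. The right singular vectors are the taxon loadings, and the left singular vectors are the sample scores. Because the table contains many zeros, neither can be obtained by taking logarithms of the observed proportions.

Cao, Zhang and Li [6] estimated the composition matrix under a low-rank assumption. Li, Li and Cao [12] instead placed the singular values of the clr matrix in an $\ell_q$ ball. They stated a bound for a nuclear-norm penalized estimator and transferred it to the singular subspaces by the Davis–Kahan theorem. With $N$ reads in total, and in the normalization of Section 2, their Theorem 4 gives a squared $\sin\Theta$ error of order
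$$p^{q}\,\{(n+p)\log(n+p)/N\}^{1-q/2}.$$
They gave no lower bound. The exponent $1-q/2$ is the familiar one for estimating an entire approximately low-rank matrix [13].

One would expect a few strong singular vectors to be much easier to estimate than the entire matrix. Under Gaussian noise of comparable size, the right and left subspaces have the separate rates $p/N$ and $n/N$ [4]. In matrix completion, two observations per row can suffice to recover the right subspace [5]. For count data, Kenney, Huang and Gu [10] proposed a bias correction for principal components on the log scale. Huang and Gu [8] obtained minimax results for exponential-family factor models with a given number of factors. We know of no result that determines the effect of the trailing components on the leading ones in this setting.

In this paper we determine that effect, for bounded log-ratios, comparable depths and polynomially growing dimensions (Assumptions 1–3). When the mean count per entry is $o(\log N)$, the minimax risks are, up to factors $N^{o(1)}$,
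$$\frac pN+\Big(\frac nN\Big)^{1-q/2}\quad\text{for the loadings},\qquad \frac nN+\Big(\frac pN\Big)^{1-q/2}\quad\text{for the scores}.$$
Thus the factor $p^q$ can be removed from the bound of [12], but the remaining power cannot be improved for both subspaces. In particular, for $n\ge p$ the polynomial rate for the loadings depends only on the number of reads per sample. When the mean count exceeds a constant multiple of $\log N$, the risks fall to $p/N$ and $n/N$.

Our proofs use moment matching and polynomial approximation, as developed for nonsmooth functionals in [11, 3] and for entropy in [9, 15]. The polynomial estimator of the logarithm appears in [10], and the digamma correction goes back to [7]. The contribution of the lower bound is to hide moment-matched priors in a few trailing components, where they rotate the leading ones. The upper bound rests on a pilot estimator that is accurate on every subset of columns, and on a clipping step that reduces bias without inflating variance.

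## 2. The Count Model and the Parameter Space

We use the Poisson-multinomial model of [12]. Sample $i$ has $\mathrm{Pois}(\nu_i)$ reads, which are assigned to taxa with probabilities $X_i=\mathrm{softmax}(Z_i)$. Equivalently, the counts $W_{ij}\sim\mathrm{Pois}(\nu_iX_{ij})$ are independent. Put
$$N=\sum_i\nu_i,\qquad \gamma=\frac N{np},\qquad \ell=\log N,\qquad H_p=I_p-p^{-1}\mathbf 1\mathbf 1^T .$$

For an $n\times p$ matrix let $s_k=\sigma_k/\sqrt{np}$ be the normalized singular values. Fix $q\in[0,1]$, an integer $r\ge1$ and positive constants $B,\tau,\rho$. The parameter space is
$$\mathcal F=\Big\{Z:\ Z\mathbf 1=0,\ \ \|Z\|_{\max}\le B,\ \ s_r\ge\tau,\ \ s_{r+1}\le s_r/2,\ \ \sum_{k>r}s_k^q\le\rho\Big\}.$$
For $q=0$ the sum counts the nonzero terms. The gap condition is that of [12], and $\mathcal F$ lies in their $\ell_q$ ball with radius of order $(np)^{q/2}$.

Let $U$ and $V$ contain the first $r$ left and right singular vectors of $Z$. Define
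$$R_V=\inf_{\hat V}\sup_{Z\in\mathcal F}\mathbf E\|\sin\Theta(\hat V,V)\|_F^2,$$
and define $R_U$ in the same way. Recall that $\|\sin\Theta(\hat V,V)\|_F^2=\|\hat V\hat V^T-VV^T\|_F^2/2$.

**Assumption 1.** For a constant $\kappa\ge1$, $\kappa^{-1}\le n\nu_i/N\le\kappa$ for all $i$.

**Assumption 2.** For a constant $\zeta>0$, both $n$ and $p$ lie in $[N^\zeta,N^{1-\zeta}]$.

**Assumption 3.** $\tau\le B/(4r+4)$, and $\rho\ge2$ if $q=0$.

Assumption 3 makes $\mathcal F$ rich enough and is needed only for lower bounds. Positive constants $c,C$ depend only on $(q,r,B,\tau,\rho,\kappa,\zeta)$ and may change from line to line. All statements are for $N$ larger than such a constant.

The subpolynomial factors are expressed through
$$\omega_s=\frac{\ell}{\log\{e+\ell/(s\gamma)\}}\quad(s\ge1),\qquad g=\big\lceil e^{-\sqrt\ell}/\gamma\big\rceil .$$
We have $\omega_g\asymp\omega_1+\sqrt\ell$, and $\omega_g=o(\ell)$ exactly when $\gamma=o(\ell)$. Since $g\le1+np/N$, Assumption 2 and the definitions give
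$$g\le2N^{-\zeta}(n\wedge p),\qquad \sqrt\ell/2\le\omega_g\le\ell. \tag{1}$$
If $g>1$, then also $g\gamma\le2e^{-\sqrt\ell}$ and $\omega_g\le\sqrt\ell$.

## 3. Bias-Corrected Estimation of the Singular Subspaces

### 3.1. Reduction to a Gram matrix

Write $\nu_iX_{ij}=\gamma e^{L_{ij}}$, so that
$$L_{ij}=Z_{ij}+\log(n\nu_i/N)-\log\Big(p^{-1}\sum_{j'}e^{Z_{ij'}}\Big),\qquad Z=LH_p .$$
The matrix $L-Z$ has rank at most one. With $A=2B+\log\kappa$, it follows that $L$ belongs to
$$\mathcal L=\Big\{L:\ \|L\|_{\max}\le A,\ \sum_{k>r+1}s_k(L)^q\le\rho\Big\}.$$
This definition treats rows and columns symmetrically.

We construct a symmetric estimator $\hat\Gamma$ of
$$\Gamma=n^{-1}L^TQL,\qquad Q\in\{I_n,H_n\}.$$
For $Q=I_n$ we have $Z^TZ/n=H_p\Gamma H_p$, and $\hat V$ consists of the leading $r$ eigenvectors of $H_p\hat\Gamma H_p$. The matrix $ZZ^T/p=p^{-1}LH_pL^T$ is $\Gamma$ for the transposed table, with $Q=H_p$. The leading eigenvectors of its estimate give $\hat U$.

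Assign each read to one of two halves by a fair coin. This gives independent tables $W^{(1)},W^{(2)}$ with Poisson entries of mean $\gamma_0e^{L_{ij}}$, where $\gamma_0=\gamma/2$. Exponentials of matrices are entrywise.

### 3.2. An estimator for arbitrary depth

*Step 1: pilot.* Let $S\subset[p]$ be nonempty and $1\le k\le n$. Consider the products $T_1T_2^T$, where $T_1\in\mathbb R^{n\times k}$ and $T_2\in\mathbb R^{p\times k}$ have entries in $N^{-4}\mathbb Z\cap[-N,N]$, and the rows of $T_2$ outside $S$ vanish. Let $\mathcal T(S,k)$ consist of these products with their entries clipped to $[-2A,2A]$. Put $x_{S,k}=10k(n+|S|)\ell$. Choose $\hat L\in\mathcal L$ such that
$$|\langle W^{(1)}-\gamma_0e^{\hat L},T\rangle|\le(e^A\gamma x_{S,k})^{1/2}\|T\|_F+Ax_{S,k} \tag{2}$$
for all $S$, $k$ and $T\in\mathcal T(S,k)$. If there is no solution, set $\hat L=0$.

*Step 2: one-step correction.* Put $Y_{ij}=W^{(2)}_{ij}/(\gamma_0e^{\hat L_{ij}})-1$ and
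$$\check\Gamma=n^{-1}\big(\hat L^TQ\hat L+\hat L^TQY+Y^TQ\hat L\big).$$

*Step 3: clipping.* Let $\bar g=g$ if $q=0$, and $\bar g=1$ if $q>0$. With $K=\lfloor c_0\omega_{\bar g}\rfloor$, expand
$$f(x)=A-\sum_{s=1}^K\frac{(1-e^{-A}x)^s}{s}=\sum_{s=0}^Kb_sx^s .$$
Let $F^\circ(y)=\sum_sb_s(y)_s/(\bar g\gamma_0)^s$, where $(y)_s$ is the falling factorial. Let $F$ be $F^\circ$ clipped to $[-N^{\zeta/10},N^{\zeta/10}]$. For a set $S$ of $\bar g$ columns and $a=1,2$, write
$$F^{(a)}_{iS}=F\Big(\sum_{j\in S}W^{(a)}_{ij}\Big),\qquad L_{iS}=\log\Big(\bar g^{-1}\sum_{j\in S}e^{L_{ij}}\Big).$$
Choose $\tilde L\in\mathcal L$ such that, for all sets $S,S'$ of size $\bar g$,
$$\Big|\frac1n\sum_i\big(F^{(1)}_{iS}-\tilde L_{iS}\big)\Big|\le\eta_0,\qquad\Big|\frac1n\sum_i\big(F^{(1)}_{iS}F^{(2)}_{iS'}-\tilde L_{iS}\tilde L_{iS'}\big)\Big|\le\eta_0. \tag{3}$$
If there is no solution, set $\tilde L=0$. Put $\tilde\Gamma=n^{-1}\tilde L^TQ\tilde L$. The final estimate $\hat\Gamma_{jj'}$ is the point of $[\tilde\Gamma_{jj'}-\eta,\tilde\Gamma_{jj'}+\eta]$ nearest to $\check\Gamma_{jj'}$. The constant $c_0$ and the tolerances $\eta_0,\eta$ are specified in Lemma 8.

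### 3.3. An estimator for deep sequencing

For large $\gamma$ a direct estimator suffices. Let $\psi$ be the digamma function, and put $G^{(a)}_{ij}=\psi(W^{(a)}_{ij}+1)-\log\gamma_0$. Take $\hat\Gamma$ to be the symmetric part of $n^{-1}G^{(1)T}QG^{(2)}$.

Both estimators use $N$ and the fixed constants, but not the individual $\nu_i$.

## 4. Theoretical Properties

### 4.1. Lower bounds

The following bounds hold for every choice of the $\nu_i$ in Assumption 1, even when the $\nu_i$ are known.

**Theorem 1.** *Under Assumptions 1–3,*
$$R_V\ge c\Big\{\frac pN+e^{-C\omega_g}\Big(\frac nN\Big)^{1-q/2}\Big\},\qquad R_U\ge c\Big\{\frac nN+e^{-C\omega_g}\Big(\frac pN\Big)^{1-q/2}\Big\}.$$

The second term is caused by the logarithm. Suppose instead that we observed $Z'$, equal to $Z$ plus independent $\mathcal N(0,1/\gamma)$ noise. Then $\|Z'^TZ'-n\gamma^{-1}I_p-Z^TZ\|$ would be of order $np\sqrt{p/N}$, and the rate $p/N$ would hold on all of $\mathcal F$.

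In our construction for $R_V$, groups of $g$ taxa fluctuate together from sample to sample. Each group receives few reads per sample, so only low moments of the fluctuation can be learned. These moments do not determine the mean log-abundance of the group, which enters its leading loadings. The $\ell_q$ ball has room for about $(p/g)^{q/2}$ groups. They cover a fraction of order $(g/p)^{1-q/2}$ of the taxa.

### 4.2. Upper bounds

**Theorem 2.** *Let $a_q=1$ for $q<1$ and $a_1=\ell^2$. Under Assumptions 1 and 2, the estimator of Section 3.2 satisfies*
$$\sup_{Z\in\mathcal F}\mathbf E\|\sin\Theta(\hat V,V)\|_F^2\le C\Big\{a_q\frac pN+\ell\,e^{-c\omega_{\bar g}}\Big(\frac nN\Big)^{1-q/2}\Big\},$$
*where $\bar g=g$ if $q=0$ and $\bar g=1$ if $q>0$. The same bound holds for $\hat U$ with $n$ and $p$ exchanged.*

**Theorem 3.** *Under Assumptions 1–3, if $\gamma\ge2e^A\ell$, then $R_V\asymp p/N$ and $R_U\asymp n/N$. The estimator of Section 3.3 attains both rates.*

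### 4.3. Minimax rates

**Corollary 4.** *Let $N\to\infty$ under Assumptions 1–3.*

*(a) If $\gamma=o(\log N)$, then*
$$R_V=N^{o(1)}\Big\{\frac pN+\Big(\frac nN\Big)^{1-q/2}\Big\},\qquad R_U=N^{o(1)}\Big\{\frac nN+\Big(\frac pN\Big)^{1-q/2}\Big\}.$$

*(b) For $q>0$, the relation $R_U\vee R_V=N^{o(1)}\{(n+p)/N\}^{1-q/2}$ holds if and only if $\gamma=o(\log N)$.*

*(c) Suppose that $\gamma=o(\log N)$ and that $p/N\le N^{-\epsilon}(n/N)^{1-q/2}$ for a fixed $\epsilon>0$. If $q=0$ or $\gamma\ge e^{-\sqrt{\log N}}$, then*
$$\log\frac{(n/N)^{1-q/2}}{R_V}\ \asymp\ \sqrt{\log N}+\frac{\log N}{\log(e+\gamma^{-1}\log N)}.$$

The condition $\gamma=o(\log N)$ says that the expected proportion of zeros in the table is $N^{-o(1)}$. For $q>0$, part (b) therefore shows that the Davis–Kahan exponent is optimal exactly while zeros are this common.

Two examples show the size of the effect.

* Let $n=p$ and $q=1$. For constant $\gamma$, the scaling used in the simulations of [12], $R_V=p^{-1/2}e^{-u_N}$ with $u_N\asymp\log p/\log\log p$. Increasing the depth by a factor $C\log p$ lowers the risk to order $1/(p\log p)$.
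* Let $q=0$, $\rho=2$, $n=N^{3/4}$ and $p=N^{1/2}$, so that $Z$ has rank at most $r+2$. Then $R_V=N^{-1/4}e^{-u_N}$ with $u_N\asymp\sqrt{\log N}$. The rate under Gaussian noise is $N^{-1/2}$.

## 5. Discussion

Under Assumptions 1–3 and for $\gamma=o(\log N)$, one of the two leading subspaces is as hard to estimate as the whole clr matrix, up to a factor $N^{o(1)}$. Indeed, Lemma 7 with $S=[p]$ gives
$$(np)^{-1}\,\mathbf E\|\hat LH_p-Z\|_F^2\le C\{(n+p)\ell/N\}^{1-q/2}.$$

Some finer questions remain open. For $q>0$ and $\gamma<e^{-\sqrt\ell}$, our bounds on the second term differ by a factor $e^{O(\sqrt\ell)}$. For $q=1$, the bounds on the first term differ by $\ell^2$. We have not determined the exponent when $\gamma$ is a small constant multiple of $\ell$. Finally, the estimator of Section 3.2 is an exhaustive search, and we make no claim about its computational cost.

## Appendix A. Proof of Theorems

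We use the following standard results.

* **Davis–Kahan** [16, Theorem 2]. If $\Sigma,\hat\Sigma$ are symmetric, their leading $r$-dimensional eigenspaces satisfy $\|\sin\Theta\|_F\le2\|\hat\Sigma-\Sigma\|_F/\{\lambda_r(\Sigma)-\lambda_{r+1}(\Sigma)\}$.
* **Assouad** [14, Theorem 2.12]. Suppose that laws indexed by $\{\pm1\}^d$ have Kullback–Leibler divergence at most $1/2$ between neighbors. Then every estimator has maximal expected Hamming error at least $d/4$.
* **Poisson inequalities** [2]. For independent $W_i\sim\mathrm{Pois}(\mu_i)$ and $|t_i|\le b$, the sum $\sum t_i(W_i-\mu_i)$ exceeds $(2x\sum\mu_it_i^2)^{1/2}+bx/3$ in absolute value with probability at most $2e^{-x}$. Also, $\mathrm{Var}\,\varphi(W_i)\le\mu_i\mathbf E\{\varphi(W_i+1)-\varphi(W_i)\}^2$.

### A.1. Proof of Theorem 1

**Lemma 5.** *Let $0<t\le1/2$, $\alpha=2t/(1+t^2)$, and let $m\ge2$ be even. There are laws $\pi_0,\pi_1$ on $[-\alpha,\alpha]$ with equal moments of all orders below $m$, such that the numbers $\theta_a=\frac12\mathbf E_{\pi_a}\log(1-\xi^2)$ satisfy $\theta_1-\theta_0\ge t^{2m}$.*

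**Lemma 6.** *Let $Z^0$ have rank $r$, with all nonzero singular values equal to $\sigma$. Let $u,v,y$ be unit vectors with $Z^0v=\sigma u$ and $Z^0y=0$. If $\|E\|\le\sigma/4$ and $V$ contains the first $r$ right singular vectors of $Z^0+E$, then*
$$|y^TVV^Tv-u^TEy/\sigma|\le5\|E\|^2/\sigma^2 .$$

*The base matrix.* Put $n_0=\lfloor n/(r+1)\rfloor$ and $p_0=2\lfloor p/(4r+2)\rfloor$. Choose disjoint row sets $I_0,\dots,I_r$ of size $n_0$, and disjoint column sets $J_0,J_1^\pm,\dots,J_r^\pm$ of size $p_0$. Let $z_a=\mathbf 1_{J_a^+}-\mathbf 1_{J_a^-}$ and
$$Z^0=\frac B2\sum_{a=1}^r\mathbf 1_{I_a}z_a^T,\qquad u=\frac{\mathbf 1_{I_1}}{\sqrt{n_0}},\qquad v=\frac{z_1}{\sqrt{2p_0}} .$$
All nonzero singular values of $Z^0$ equal $\sigma=(B/2)\sqrt{2n_0p_0}$. By Assumption 3, $\sigma\ge2\tau\sqrt{np}$.

*The first term.* Divide $J_0$ into pairs. For $\varsigma\in\{\pm1\}^{p_0/2}$, let $y_\varsigma$ equal $(\varsigma_i,-\varsigma_i)$ on the $i$th pair and zero elsewhere. With $\epsilon=c\sqrt{p/N}$, the matrices $Z^0+\epsilon\mathbf 1_{I_1}y_\varsigma^T$ have rank $r$ and lie in $\mathcal F$. Their softmax denominators do not depend on $\varsigma$.

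Changing one sign multiplies $2n_0$ Poisson means of order $\gamma$ by $e^{\pm2\epsilon}$. For small $c$ the divergence is therefore at most $Cn\gamma\epsilon^2\le1/2$. The right subspaces differ only through the direction of $(B/2)z_1+\epsilon y_\varsigma$. Their squared $\sin\Theta$ distance is at least a constant times $\epsilon^2/p$ times the Hamming distance. Rounding an estimator to the nearest of these subspaces at most doubles its error, so Assouad's lemma gives $R_V\ge cp/N$.

For $R_U$, use $Z^0+\epsilon x_\varsigma z_1^T$, where $x_\varsigma$ is a sign vector supported on $I_0$ and $\epsilon=c\sqrt{n/N}$. One sign change now costs $Cp\gamma\epsilon^2\le1/2$. The same argument gives $R_U\ge cn/N$.

*Parameters for the second term.* Let $c_2$ be a small constant. If $\omega_g\ge c_2\ell$, then $e^{-\omega_g/c_2}\le1/N$ and the first term already proves the theorem. Assume therefore that $\omega_g<c_2\ell$.

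Fix $t\le1/2$ so small that $|\log(1\pm\alpha)|\le B/4$. Let $m$ be the smallest even integer with $m\ge6\omega_g$, and put $\delta=t^{2m}$. For small $c_2$,
$$\delta\ge e^{-C\omega_g}\quad\text{and}\quad\delta\ge N^{-\zeta/5}. \tag{4}$$

Put $h=p/g$ when bounding $R_V$, and $h=n/g$ when bounding $R_U$. By (1), $h\ge N^\zeta/2$. Let $k=1$ if $q=0$, and $k=\lfloor\frac\rho2(4/B)^qh^{q/2}\rfloor$ if $q>0$. We choose a block $I\times J$ and divide it into cells, each with two halves of $g$ entries.

* For $R_V$, let $I=I_1$, and let $J\subset J_0$ consist of $k$ pairs of groups of $g$ columns. A cell is one row crossed with one pair of groups. Its halves are the two groups.
* For $R_U$, let $I\subset I_0$ consist of $k$ groups of $g$ rows, and divide $J=J_1^+$ into pairs of columns. A cell is one group crossed with one pair. Its halves are the two columns.

The blocks fit because $k/h\to0$, and $Z^0$ vanishes on both. The relative size $\beta=|I||J|/(np)$ satisfies
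$$\beta\le2k/h,\qquad\beta\asymp h^{-(1-q/2)}\le CN^{-\zeta/2}. \tag{5}$$

*The two priors.* Under prior $a\in\{0,1\}$, draw $\xi\sim\pi_a$ independently for each cell. Let $M$ equal $\log(1+\xi)$ on the first half of the cell and $\log(1-\xi)$ on the second. Let $M$ vanish outside $I\times J$. Set $E=MH_p$ and $Z=Z^0+E$.

Every realization lies in $\mathcal F$. First, $Z\mathbf 1=0$ and $\|Z\|_{\max}\le B$. Next, $\|E\|_F\le(B/4)\sqrt{\beta np}=o(\sigma)$, so Weyl's inequality gives $s_r\ge\tau$ and $s_{r+1}\le s_r/2$. Finally, $E$ has rank at most $2k$ and $s_{r+i}(Z)\le s_i(E)$. This settles the case $q=0$. For $q>0$, Hölder's inequality and (5) give
$$\sum_{i>r}s_i(Z)^q\le(2k)^{1-q/2}(B^2\beta/16)^{q/2}\le2k(B/4)^qh^{-q/2}\le\rho .$$

*The priors are indistinguishable.* Since $(1+\xi)+(1-\xi)=2$, adding $M$ to $Z^0$ changes no softmax denominator. Row centering has no effect on the softmax. Hence the Poisson means are those of $Z^0$, multiplied by $1\pm\xi$ on the halves of each cell.

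The two halves have equal total mean under $Z^0$. The likelihood ratio of a cell with respect to $Z^0$ is therefore
$$(1+\xi)^{W_+}(1-\xi)^{W_-},$$
where $W_\pm$ are the total counts of the halves. This is a polynomial in $\xi$ of degree $W_++W_-$. By Lemma 5, the two mixture laws of $W$ coincide on the event that every cell has fewer than $m$ reads.

Put $x=\ell/(g\gamma)$. For every $\xi$, the total of a cell is Poisson with mean $\mu\le2e^Ag\gamma=2e^A\ell/x$. Since $\log(e+x)=\ell/\omega_g>1/c_2$, for small $c_2$ we have
$$\frac m{e\mu}\ge\frac{3x}{e^{A+1}\log(e+x)}\ge(e+x)^{1/2}.$$
A cell thus has at least $m$ reads with probability at most
$$\mu^m/m!\le(e\mu/m)^m\le(e+x)^{-3\omega_g}=N^{-3}.$$
There are at most $N^2$ cells, so the mixtures are within total variation distance $1/N$.

*The subspaces are separated.* Let $\bar M$ be the average of $M$ over $I\times J$. It is an average of at least $cN^\zeta$ independent bounded variables $\frac12\log(1-\xi^2)$. By (4) and Chebyshev's inequality, $|\bar M-\theta_a|\le\delta/4$ with probability $1-o(1)$ under prior $a$.

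For $R_V$, put $y=\mathbf 1_J/\sqrt{|J|}$ and $\phi=y^TVV^Tv$. Then $Z^0y=0$ and
$$u^TEy=(1-|J|/p)\sqrt{|I||J|}\,\bar M .$$
For $R_U$, put $y=\mathbf 1_I/\sqrt{|I|}$ and $\phi=y^TUU^Tu$. Then $y^TZ^0=0$ and
$$y^TEv=\sqrt{|I||J|/2}\,\bar M .$$
Apply Lemma 6 to $Z$ in the first case and to $Z^T$ in the second. In both cases $|\phi-w\bar M|\le C\beta$ for a deterministic $w\asymp\sqrt\beta$. By (4) and (5), $\beta=o(w\delta)$. Hence $|\phi-w\theta_a|\le w\delta/3$ with probability $1-o(1)$ under prior $a$.

Any subspace estimator gives a plug-in estimate $\hat\phi$ with $|\hat\phi-\phi|\le\sqrt2\|\sin\Theta\|_F$. Consider the test that selects the nearer of $w\theta_0$ and $w\theta_1$, which are at least $w\delta$ apart. Its two error probabilities sum to at least $1-1/N$. Under one of the priors, therefore, $|\hat\phi-\phi|\ge w\delta/6$ with probability at least $1/3$. The minimax risk is at least $c\beta\delta^2$.

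Finally, $g\gamma\ge e^{-\sqrt\ell}$ gives $1/h\ge e^{-\sqrt\ell}n/N$ for $R_V$, and $1/h\ge e^{-\sqrt\ell}p/N$ for $R_U$. Together with (1), (4) and (5), this gives the second term. ∎

### A.2. Proof of Theorem 2

Put $\Delta=L-\hat L$ and $d_j=n^{-1}\sum_i\Delta_{ij}^2$. The next two lemmas hold uniformly over $L\in\mathcal L$.

**Lemma 7.** *With probability at least $1-1/N$, for all $S\subset[p]$,*
$$\frac1p\sum_{j\in S}d_j\le C\Big\{\frac{(n+|S|)\ell}N\Big\}^{1-q/2}.$$

**Lemma 8.** *One can choose $c_0$, and tolerances $\eta_0,\eta$ of the form $Ce^{-c\omega_{\bar g}}$, so that the following holds with probability at least $1-1/N$. There is a set $\mathcal E$ of at most $\eta np/N$ columns such that $|\tilde\Gamma_{jj'}-\Gamma_{jj'}|\le\eta$ for all $j,j'\notin\mathcal E$.*

Given $W^{(1)}$, the $Y_{ij}$ are independent with variance at most $C/\gamma$. Their means are $e^{\Delta_{ij}}-1=\Delta_{ij}+D_{ij}$, where $0\le D_{ij}\le C\Delta_{ij}^2$. Therefore
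$$\check\Gamma-\Gamma=n^{-1}\big(\hat L^TQD+D^TQ\hat L-\Delta^TQ\Delta\big)+\Xi,$$
where $\Xi$ is conditionally centered. The entries of $Q\hat L$ are bounded by $2A$, and $\|Q\|\le1$. It follows that
$$|\check\Gamma_{jj'}-\Gamma_{jj'}|\le C(d_j+d_{j'})+|\Xi_{jj'}|,\qquad\mathbf E\,\Xi_{jj'}^2\le\frac C{n\gamma}=\frac{Cp}N .$$

The entries of $\hat\Gamma-\Gamma$ are always bounded by $C$. On the event of Lemma 8, the clipping interval contains $\Gamma_{jj'}$ whenever $j,j'\notin\mathcal E$. For these entries,
$$|\hat\Gamma_{jj'}-\Gamma_{jj'}|\le2\eta\wedge|\check\Gamma_{jj'}-\Gamma_{jj'}| .$$
Consequently,
$$p^{-2}\,\mathbf E\|\hat\Gamma-\Gamma\|_F^2\le C\Big\{\frac pN+\frac{\eta n}N+\mathbf E\,\frac1p\sum_j(\eta\wedge d_j)^2\Big\}. \tag{6}$$

Work on the event of Lemma 7, whose complement contributes at most $C/N$. Order the errors as $d_{(1)}\ge d_{(2)}\ge\cdots$. For the largest $n\wedge p$ of them,
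$$\frac1p\sum_{s\le n\wedge p}(\eta\wedge d_{(s)})^2\le\frac\eta p\sum_{s\le n\wedge p}d_{(s)}\le C\eta\Big(\frac{n\ell}N\Big)^{1-q/2}.$$
For $s>n$, Lemma 7 applied to the $s$ largest errors gives $d_{(s)}\le C(p\ell/N)^{1-q/2}(p/s)^{q/2}$. Hence
$$\frac1p\sum_{s>n}d_{(s)}^2\le C\Big(\frac{p\ell}N\Big)^{2-q}\frac1p\sum_{s\le p}\Big(\frac ps\Big)^q\le Ca_q\frac pN .$$
For $q<1$ the last step uses $p/N\le N^{-\zeta}$. For $q=1$ it uses $\sum_{s\le p}1/s\le C\ell$.

Thus (6) is bounded by the rate in the theorem. The $r$th eigengap of $Z^TZ/n$ is at least $3\tau^2p/4$, so the Davis–Kahan inequality gives the bound for $\hat V$. The argument covers both choices of $Q$, and applying it to the transposed table gives the bound for $\hat U$. ∎

### A.3. Proof of Theorem 3

Let $W\sim\mathrm{Pois}(\mu)$. Since $\psi(y+2)-\psi(y+1)=1/(y+1)$, the derivative of $\mathbf E\psi(W+1)$ in $\mu$ is $(1-e^{-\mu})/\mu$. Also $\mathbf E\psi(W+1)-\log\mu\to0$ as $\mu\to\infty$. Integration and the Poisson variance inequality give
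$$\mathbf E\psi(W+1)=\log\mu+\int_\mu^\infty\frac{e^{-s}}s\,ds,\qquad\mathrm{Var}\,\psi(W+1)\le\mu\,\mathbf E(W+1)^{-2}\le\frac2\mu .$$

All means in the split tables are at least $\gamma e^{-A}/2\ge\ell$. So $G^{(a)}_{ij}$ estimates $L_{ij}$ with bias at most $1/N$ and variance at most $C/\gamma$. By independence of the two tables, each entry of $\hat\Gamma$ has bias at most $C/N$ and variance at most
$$Cn^{-2}\big(n/\gamma+\|Q\|_F^2/\gamma^2\big)\le Cp/N .$$
The upper bounds follow from the Davis–Kahan inequality as in Section A.2. The lower bounds are in Theorem 1. ∎

### A.4. Proof of Corollary 4

If $\gamma=o(\ell)$, then $\omega_g=o(\ell)$. Theorems 1 and 2 give (a), and hence sufficiency in (b).

If $\gamma/\ell$ is bounded below along a subsequence, then so is $\omega_1/\ell$. Also $(n+p)/N\le2N^{-\zeta}$. For $q>0$, both terms in Theorem 2 are then smaller than $\{(n+p)/N\}^{1-q/2}$ by a fixed power of $N$. This proves necessity.

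In (c) we have $\bar g=g$. By (1), the factor $\ell$ in Theorem 2 is absorbed into $e^{-c\omega_g}$. The term $a_qp/N$ is negligible because $\omega_g=o(\ell)$. The claim follows from $\omega_g\asymp\omega_1+\sqrt\ell$. ∎

## Appendix B. Proof of Lemmas

### B.1. Proof of Lemma 5

Let $\pi_a$ be the law of $\xi=\alpha\,\mathrm{Re}\,z$, where $z$ is uniform on the roots of $z^m=(-1)^a$. Under both laws $\mathbf Ez^s=0$ for $0<|s|<m$, so the moments of $\xi$ below order $m$ agree.

Both laws are symmetric because $m$ is even. Hence $\theta_a=\mathbf E_{\pi_a}\log(1-\xi)$. Now
$$1-\xi=\frac{|1-tz|^2}{1+t^2},\qquad\prod_{z^m=(-1)^a}(1-tz)=1-(-1)^at^m .$$
Therefore
$$\theta_1-\theta_0=\frac2m\log\frac{1+t^m}{1-t^m}\ge\frac{4t^m}m\ge t^{2m}.\qquad∎$$

### B.2. Proof of Lemma 6

Put $Z=Z^0+E$ and $\epsilon=\|E\|/\sigma$. Let $U\Sigma V^T$ be the rank-$r$ truncated singular value decomposition of $Z$. Since $V=Z^TU\Sigma^{-1}$ and $Zy=Ey$,
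$$y^TVV^Tv=(Ey)^TU\Sigma^{-1}V^Tv .$$
By Weyl's inequality, $\|Z-U\Sigma V^T\|\le\epsilon\sigma$ and $\|\Sigma-\sigma I_r\|\le\epsilon\sigma$. Thus
$$\|U\Sigma V^Tv-\sigma u\|\le2\epsilon\sigma,\qquad\|\Sigma^{-1}-\sigma^{-2}\Sigma\|\le\frac{\epsilon(2+\epsilon)}{(1-\epsilon)\sigma}\le\frac{3\epsilon}\sigma .$$
These give $\|U\Sigma^{-1}V^Tv-u/\sigma\|\le5\epsilon/\sigma$. The claim follows from $\|Ey\|\le\epsilon\sigma$. ∎

### B.3. Proof of Lemma 7

We have $|\mathcal T(S,k)|\le N^{6k(n+|S|)}$, and there are at most $N^s$ sets of size $s$. By the Poisson tail inequality, the true $L$ violates (2) with probability at most
$$\sum_{k\le n}\sum_{s\le p}2N^{s-4k(n+s)}\le1/N .$$
Suppose that $L$ satisfies (2). Then so does $\hat L$.

Fix $S$ and put $\epsilon=(n+|S|)\ell/N$. We may assume $\epsilon\le1$, since $d_j\le4A^2$. Let $\Delta_S$ be $\Delta$ with its columns outside $S$ set to zero.

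For $q>0$, every member of $\mathcal L$ satisfies $\sum_{i>r+1+k_0}s_i^2\le\rho^{2/q}k_0^{1-2/q}$ for each integer $k_0\ge1$. Apply this to $L$ and $\hat L$ with $k_0=\lceil\epsilon^{-q/2}\rceil$. For some $k\le n\wedge C\epsilon^{-q/2}$, the best rank-$k$ approximation of $\Delta_S$ then has squared error at most $Cnp\,\epsilon^{1-q/2}$. For $q=0$ the same holds with error zero.

Write this approximation as $T_1T_2^T$. Here $T_2$ is supported on $S$, its nonzero columns are orthonormal, and $T_1=\Delta_ST_2$. The entries of both factors are at most $N$ in absolute value. Rounding them toward zero to the grid changes each entry of the product by at most $2N^{-2}$. Clipping to $[-2A,2A]$ cannot increase the distance to $\Delta_S$. We obtain $T\in\mathcal T(S,k)$ such that $b=\|T-\Delta_S\|_F$ satisfies $b^2\le Cnp\,\epsilon^{1-q/2}$.

Entrywise, $e^L-e^{\hat L}$ equals $\Delta$ times a number in $[e^{-A},e^A]$. Using (2) for both $L$ and $\hat L$, with $x=x_{S,k}$,
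$$\begin{aligned}e^{-A}\|\Delta_S\|_F^2&\le\langle e^L-e^{\hat L},T\rangle+e^Ab\|\Delta_S\|_F\\&\le C\big\{(x/\gamma)^{1/2}(\|\Delta_S\|_F+b)+x/\gamma+b\|\Delta_S\|_F\big\}.\end{aligned}$$
Hence $\|\Delta_S\|_F^2\le C(b^2+x/\gamma)$. Since $x/\gamma=10k\epsilon\,np\le Cnp\,\epsilon^{1-q/2}$, the lemma follows. ∎

### B.4. Proof of Lemma 8

We first show that the true $L$ satisfies (3). Put $\mu_0=\bar g\gamma_0$. A pooled count $W$ is Poisson with mean $\mu=\mu_0x$, where $x=e^{L_{iS}}\in[e^{-A},e^A]$. Therefore
$$\mathbf EF^\circ(W)=f(x),\qquad|f(x)-\log x|\le C(1-e^{-2A})^K .$$

For the second moment, we use
$$\mathbf E(W)_s^2=\sum_{i=0}^s\binom si^2i!\,\mu^{2s-i}\le\mu^s(\mu+s)^s,\qquad\sum_s|b_s|\le A+2^{K+1}.$$
Take $c_0\le1$, so that $K\le\ell$. Minkowski's inequality gives, with $C'$ depending only on $A$,
$$\mathbf EF^\circ(W)^2\le C\{e+\ell/(\bar g\gamma)\}^{C'K}\le CN^{C'c_0}.$$
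Choose $c_0$ with $C'c_0\le\zeta/20$. Clipping at $N^{\zeta/10}$ then changes the mean by at most $CN^{-\zeta/20}$. Since $\omega_{\bar g}\le\ell$,
$$|\mathbf EF^{(a)}_{iS}-L_{iS}|\le Ce^{-c\omega_{\bar g}} .$$
By independence of the two tables, $\mathbf EF^{(1)}_{iS}F^{(2)}_{iS'}-L_{iS}L_{iS'}$ obeys a bound of the same form.

Each empirical average in (3) has $n$ independent terms bounded by $N^{\zeta/5}$. By Hoeffding's inequality and (1), it deviates from its mean by more than $N^{-\zeta/20}$ with probability at most
$$2\exp(-nN^{-\zeta/2}/2)\le2\exp(-\bar gN^{\zeta/2}/4).$$
There are at most $2N^{2\bar g}$ averages. So, for a suitable $\eta_0=Ce^{-c\omega_{\bar g}}$, the true $L$ satisfies (3) with probability at least $1-1/N$. On this event $\tilde L$ does too, and for all $S,S'$,
$$\Big|\frac1n\sum_i(L_{iS}-\tilde L_{iS})\Big|\le2\eta_0,\qquad\Big|\frac1n\sum_i(L_{iS}L_{iS'}-\tilde L_{iS}\tilde L_{iS'})\Big|\le2\eta_0. \tag{7}$$

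The entry $\Gamma_{jj'}$ is $n^{-1}\sum_iL_{ij}L_{ij'}$, less the product of the two column means when $Q=H_n$. If $\bar g=1$, then (7) proves the lemma with $\mathcal E$ empty.

Suppose that $\bar g>1$, so that $q=0$ and $\bar g=g$. Stack $L$ on top of $\tilde L$. The stacked columns have sup-norm at most $A$ and span a space of dimension at most $d=2(r+1+\rho)$. Put $\eta_1=e^{-\sqrt\ell/(2d)}$. By the volume bound for covering numbers, the columns can be divided into at most
$$(1+4A/\eta_1)^d\le Ce^{\sqrt\ell/2}$$
classes of sup-norm diameter at most $\eta_1$.

Let $\mathcal E$ be the union of the classes with fewer than $g$ members. Since $g\le2e^{-\sqrt\ell}/\gamma$,
$$|\mathcal E|\le Ce^{-\sqrt\ell/2}\,np/N .$$
For $j\notin\mathcal E$, choose a set $S$ of $g$ columns in the class of $j$. Then $|L_{iS}-L_{ij}|\le\eta_1$ and $|\tilde L_{iS}-\tilde L_{ij}|\le\eta_1$ for every $i$. By (7),
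$$|\tilde\Gamma_{jj'}-\Gamma_{jj'}|\le C(\eta_0+\eta_1)\qquad(j,j'\notin\mathcal E).$$
Since $\omega_g\le\sqrt\ell$ when $g>1$, both conclusions hold with $\eta=Ce^{-c\omega_g}$. ∎
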